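\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\Dseq}{D_{\mathrm{seq}}}
\newcommand{\Dreach}{D_{\mathrm{reach}}}
\newcommand{\vin}{v_{\mathrm{in}}}
\newcommand{\vout}{v_{\mathrm{out}}}

\title{Monotone Geodesics: A Short Proof of Linear Depth\\
with Sublinear Credit Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter trained by a local rule must wait for news of the loss. Prada,
Matsumoto and Mali showed that, for $N$ states at bounded density in $d$
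dimensions, the longest wait is $\Omega(N^{1/d})$ rounds. They matched this
bound with a snake-ordered grid that has a directed path of length $N-1$ and
keeps every state within $d(N^{1/d}-1)$ edges of the output. We give a simpler
proof. The construction is analyzed through one fact, proved in a few lines:
any two grid points are joined by a shortest path that is monotone in the snake
order. For consecutive points this fact gives the depth, and for a point and
the output it gives the credit depth. It also determines every other directed
distance and extends the construction from perfect powers to all $N$. The lower
bound is the classical light-cone count, which we prove in full with two small
corrections to its hypotheses.
\end{abstract}

\section{Introduction}

Credit assignment carries information from the output of a network back to its
parameters. When units communicate only with nearby units, this takes time, and
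on a chain the time is proportional to the depth of the network. Prada,
Matsumoto and Mali \cite{spatialpc} proved that the proportionality disappears
in dimension $d\ge2$. Orienting the grid on $N=m^d$ points along a snake gives a
circuit whose longest path $\Dseq$ and largest distance to the output $\Dreach$
are
\[
  \Dseq=N-1,\qquad \Dreach=d\bigl(N^{1/d}-1\bigr),
\]
and no local algorithm on a substrate of bounded density improves the exponent
$1/d$. This is the main result of \cite{spatialpc} (Theorems~4.6 and~4.9 and
Corollary~4.11 there).

Most of the work in their proof goes into routes to and from the two ends of the
snake. The recursion that defines the snake reverses alternate slabs, and
reversal exchanges the ends. Their argument therefore carries two statements
through a joint induction with five cases, locating the output according to the
parity of $m$.

We use a statement that mentions neither end: every pair of points is joined by
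a monotone shortest path. Reversal preserves this statement, and it also
supplies the inductive step, because a path that runs the wrong way in one slab
runs the right way in the next.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item A proof of the whole compiler theorem, with its exact constants, from one
induction with one nontrivial case (Lemma~\ref{lem:geodesic} and
Theorem~\ref{thm:compiler}).
\item A self-contained derivation of the tight $\Theta(N^{1/d})$ bound for every
$N$ (Theorem~\ref{thm:cone} and Corollary~\ref{cor:main}).
\end{enumerate}

Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelim}
recalls the model. Section~\ref{sec:main} contains all proofs and relies on no
cited result. Section~\ref{sec:discussion} compares the argument with the
original, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
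\label{sec:related}

\noindent\textbf{Locality and realizable circuits.}
The model, the graph and the theorem studied here are due to \cite{spatialpc},
which builds on the realizable circuits of Prada and Mali \cite{realizable}. We
know of no other proof of the full result. Its lower bound joins a volume count,
as in Vit\'anyi \cite{vitanyi}, to an indistinguishability argument, as in
Linial \cite{linial}. We keep both ideas.

\medskip\noindent\textbf{Hamiltonian routing.}
The closest antecedent of our approach is deadlock-free multicast routing. Lin
and Ni \cite{linni} and Lin, McKinley and Ni \cite{lmn} label a network along a
Hamiltonian path and forward messages greedily through monotone labels. For the
planar snake and the Gray-coded hypercube these routes are shortest paths. The
cases $d=2$ and $m=2$ of Lemma~\ref{lem:geodesic} are thus known, and choosing a
row of the correct parity is a standard device in planar routing
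\cite{daneshtalab}. We claim neither the property nor that device as new. Here
the device is applied to whole slabs, which handles all $m$ and $d$ without a
routing rule, and the Hamiltonian path is obtained as a consequence.

\medskip\noindent\textbf{Gray codes and ordered graphs.}
The snake order is the reflected $m$-ary Gray code; see \cite{mutze} for a
survey of Gray codes. Labelings in which \emph{all} shortest paths are monotone
are called closed, and in a connected graph they make consecutive labels
adjacent \cite[Propositions~2.1 and~2.2]{cox}. The same conclusion is drawn below
from a single monotone path per pair.

\section{Preliminaries}
\label{sec:prelim}

We use the model of \cite{spatialpc}. In a directed acyclic graph (DAG) $G$, the
\emph{depth} $\Dseq(G)$ is the largest number of edges on a directed path. For a
nonempty output set $O$, the \emph{credit depth} $\Dreach(G,O)$ is the maximum
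over vertices $v$ of the directed distance from $v$ to $O$. The \emph{forward
eccentricity} of an input set is the maximum over $v$ of the directed distance
from that set to $v$.

\begin{definition}[Substrates and circuits]
A \emph{substrate} consists of $N$ sites placed in $\mathbb R^d$, with $\dist$
denoting $\ell_1$ distance. It has \emph{density at most $C$} if no closed ball
of radius $r\ge1$ holds more than $Cr^d$ sites. A \emph{circuit of range $\rho$}
is a DAG on the sites with no edge longer than $\rho$. A family of circuits is
\emph{realizable in dimension $d$} if density, range, degree and $|O|$ are
bounded independently of $N$.
\end{definition}

\begin{definition}[Local algorithms]
An instance $(x,\theta,y)$ consists of an input, a parameter block $\theta_v$
for each site $v$, and a target. Each site has a memory, and at round $0$ only
the memories in $O$ depend on $y$. In each synchronous round of a
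\emph{$\rho$-local} algorithm, every site computes its new memory from the
current memories within distance $\rho$. The estimate $\hat g_v$ of the loss
gradient $\nabla_{\theta_v}\ell$ is read from the memory of $v$.
\end{definition}

\begin{definition}[Sign-correct credit]
\emph{Twins at $v$} are two instances that differ only in the target and have
gradients $\nabla_{\theta_v}\ell$ equal to $g\neq0$ and $-g$. A site with twins
is \emph{sensitive}. An algorithm is \emph{sign-correct} at a sensitive site $v$
if $\langle\hat g_v,\nabla_{\theta_v}\ell\rangle>0$ on both members of some pair
of twins at $v$.
\end{definition}

For the squared loss $\frac12\|\hat y-y\|^2$, every site with a nonzero gradient
is sensitive, since the target $2\hat y-y$ negates all gradients
\cite[Remark~4.10]{spatialpc}.

\section{Spatial Compilation: Both Depths from One Lemma}
\label{sec:main}

\subsection{Upper bound: monotone geodesics}

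Fix $m\ge2$ and let $Q_d=\{0,\dots,m-1\}^d$. The \emph{snake order} $\prec$ on
$Q_1$ is the usual order. On $Q_d$ it lists the slabs $\{i\}\times Q_{d-1}$ by
increasing $i$, ordering slab $i$ like $Q_{d-1}$ when $i$ is even and in reverse
when $i$ is odd. This is the order $\pi_{m,d}$ of \cite{spatialpc}.

A \emph{geodesic} from $v$ to $w$ is a grid path with exactly $\|v-w\|_1$ unit
steps, the fewest possible. A path is \emph{monotone} if its vertices increase
throughout or decrease throughout in $\prec$. A one-point path does both.

\begin{lemma}[Monotone geodesics]
\label{lem:geodesic}
Any two points of $Q_d$ are joined by a monotone geodesic.
\end{lemma}

\begin{proof}
For $d=1$ take the segment between them. For $d>1$ write the points as $(i,a)$
and $(k,b)$ with $i\le k$, and by induction let $P$ be a monotone geodesic from
$a$ to $b$ in $Q_{d-1}$. If $i=k$, take the copy of $P$ in that slab. If $i<k$,
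slabs $i$ and $i+1$ are ordered oppositely, so the copy of $P$ increases in one
of them, say slab $j$. The path
\[
  (i,a)\longrightarrow(j,a)\xrightarrow{\ P\ }(j,b)\longrightarrow(k,b),
\]
whose outer parts only raise the first coordinate, is increasing and has
$(k-i)+\|a-b\|_1$ steps.
\end{proof}

The definition of the snake is not needed again.

\begin{theorem}[Grid compiler]
\label{thm:compiler}
Let $d\ge1$, $m\ge2$ and $N=m^d$. Form the DAG $G_{m,d}$ by directing each unit
edge of $Q_d$ toward its larger end in $\prec$, and let $\vin$ and $\vout$ be the
least and greatest points.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item The snake order is a directed Hamiltonian path, so $\Dseq(G_{m,d})=N-1$.
\item Whenever $v\preceq w$, in particular when $v=\vin$ or $w=\vout$, the
directed distance from $v$ to $w$ is $\|v-w\|_1$. Both
$\Dreach(G_{m,d},\{\vout\})$ and the forward eccentricity of $\vin$ equal
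$d(m-1)$.
\item There are $d(m-1)m^{d-1}$ edges, all of length one, and no degree exceeds
$2d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:geodesic} to two consecutive points. A monotone path
between them has no room for an interior vertex, so it is a single edge.

(ii) A monotone geodesic, read from its smaller end, is a directed path. This
gives the distance formula. If a point $z$ has a coordinate $0<z_j<m-1$, then
$z-e_j,\,z,\,z+e_j$ is the only geodesic between its ends. By the lemma it is
monotone, so $z$ is neither least nor greatest. Hence $\vin$ and $\vout$ are
corners, and the largest $\ell_1$ distance from a corner is $d(m-1)$.

(iii) In each of the $d$ directions there are $m^{d-1}$ grid lines with $m-1$
edges apiece, and a vertex meets at most two edges per direction.
\end{proof}

\subsection{Lower bound: where two runs can differ}

\begin{theorem}[Light-cone bound]
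\label{thm:cone}
Consider a $\rho$-local algorithm on a substrate of density at most $C$ with
output set $O$, and let $n>C|O|$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item If the algorithm is sign-correct at a sensitive site $v$ after $K$ rounds,
then $K\ge\dist(v,O)/\rho$.
\item Among any $n$ sites there is one with
$\dist(v,O)\ge\bigl(n/(C|O|)\bigr)^{1/d}$.
\end{enumerate}
Consequently, sign-correctness at $n$ sensitive sites after $K$ rounds requires
\begin{equation}
  K\ \ge\ \frac1\rho\left(\frac{n}{C|O|}\right)^{1/d}.
  \label{eq:rounds}
\end{equation}
\end{theorem}

\begin{proof}
(i) Run the algorithm on the twins. Initially the two runs differ only in $O$. A
site can differ after a round only if a site within distance $\rho$ differed
before it, so after $K$ rounds all differences lie within $K\rho$ of $O$. The
runs do differ at $v$, because the two estimates have inner products of opposite
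sign with $g$.

(ii) Let $R$ be the largest distance from one of the $n$ sites to $O$. The balls
of radius $\max(1,R)$ about the outputs cover these sites, so
$n\le C|O|\max(1,R)^d$. Since $n>C|O|$, the maximum must be $R$.

Applying (i) to the site found in (ii) gives \eqref{eq:rounds}.
\end{proof}

\begin{remark}[Two necessary corrections]
\label{rem:hyp}
Taking $n=N$ gives Theorem~4.9 of \cite{spatialpc}, with two adjustments.

First, that theorem also admits $N=C|O|$, where it is false. Two sites at $0$
and $\frac12$ on the line, one of them the output, have density at most $2$ and
satisfy $N=2|O|$, yet neither is at distance $1$ or more from $O$.

Second, its global bound tacitly takes the distant site to be sensitive. Some
such assumption is needed: if the prediction is just a parameter stored at the
output, only that site is sensitive and no communication is required. Parts (i)
and (ii) give \eqref{eq:rounds} with $n=N$ for an algorithm that is sign-correct
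at all sensitive sites, as soon as a farthest site is among them.
\end{remark}

\begin{corollary}[Optimal credit depth at maximal depth]
\label{cor:main}
Fix $d\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item A circuit of range $\rho$ on $N>C|O|$ sites of density at most $C$ has
credit depth at least $\rho^{-1}(N/(C|O|))^{1/d}$. The same bound holds for the
forward eccentricity of any $|O|$ inputs, and for the number of rounds a
$\rho$-local algorithm needs to be sign-correct at every site. In a family
realizable in dimension $d$, all three are $\Omega(N^{1/d})$.
\item For every $N\ge2$ there is a circuit on $N$ sites with one output, range
$1$, degree at most $2d$ and density at most $3^d$ whose depth is $N-1$ and
whose credit depth is less than $dN^{1/d}$, hence $\Theta(N^{1/d})$. For
$N=m^d$ it is $G_{m,d}$.
\end{enumerate}
\end{corollary}

\begin{proof}
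(i) Use Theorem~\ref{thm:cone} with $n=N$, noting that a path between $v$ and $O$
has at least $\dist(v,O)/\rho$ edges. For the forward eccentricity, put the
inputs in the role of $O$.

(ii) Let $m=\lceil N^{1/d}\rceil$, keep the first $N$ vertices of $G_{m,d}$, and
make the last of them the output. A directed path between kept vertices uses
only kept vertices. By Theorem~\ref{thm:compiler}, the depth is therefore $N-1$
and the credit depth is at most $d(m-1)<dN^{1/d}$. Finally, a ball of radius
$r\ge1$ holds at most $(2r+1)^d\le3^dr^d$ lattice points.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\noindent\textbf{Comparison of the proofs.}
The upper bound in \cite{spatialpc} draws four facts from the snake: consecutive
points are adjacent, the ends are corners, some outgoing edge approaches
$\vout$, and some incoming edge comes from nearer $\vin$. The first two are
stated there without proof. The last two form Lemma~4.5, which is proved by the
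joint induction of Appendix~A.1 and then iterated to build paths. All four follow
from Lemma~\ref{lem:geodesic}, the last two by taking the first or last edge of a
geodesic. Its proof has a single induction hypothesis, never locates the ends,
and does not depend on the parity of $m$. This is where the simplification lies.
The lower bound is the original argument in shorter form.

\medskip\noindent\textbf{Scope of the argument.}
The distance formula holds for all pairs $v\preceq w$, whereas \cite{spatialpc}
treats pairs containing an end. Corollary~4.11 there is stated for every $N$ and
supported by the construction for $N=m^d$; Corollary~\ref{cor:main}(ii) supplies
the remaining sizes. Our argument uses the full set of grid edges, so it does not
address the measured reachability of the sparse Moore compiler. It also leaves
aside the separate analysis in \cite{spatialpc} of the accuracy of credit after
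it arrives.

\section{Conclusion}
\label{sec:conclusion}

The long computation and the short credit routes of the snake-ordered grid both
come from monotone geodesics. Those between consecutive points form a path of
length $N-1$, and those ending at the output have at most $d(N^{1/d}-1)$ edges.
Counting the sites at which two runs can differ shows that the exponent is
optimal.

\end{document}
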